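# Exact Logarithmic Regret in Non-Stationary Structured Bandits via Monitoring and Reset

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the exact instance-dependent regret of bandit problems whose model changes at unknown times. The results cover structured problems with finitely many arms and outcomes. If the optimal arm is overtaken while its own distribution stays fixed, every uniformly good policy has nearly linear regret for some change times. On all other instances the optimal regret is $(\mathcal C+o(1))\log T$, where $\mathcal C$ is a sum of explicit linear programs, one for each segment. Each program combines the Graves–Lai constraints with a detection constraint. It also requires twice the usual evidence against models under which the detection was a false alarm. One algorithm attains $\mathcal C$ on every such instance without knowing the number, times or sizes of the changes. It monitors only the arm that it exploits, and it reuses the observations that triggered each reset. Its guarantee is unaffected by slow drift that preserves the optimal arm with a margin.

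## I. Introduction

A client that repeatedly chooses a gateway, a channel or a transmission rate must learn which choice is best from its own observations. In a stationary environment the cost of this learning is known exactly. Lai and Robbins [1] found the optimal coefficient of $\log T$ for unrelated arms. Agrawal, Teneketzis and Anantharam [2] and Graves and Lai [3] expressed it as a linear program when the arms share a known structure. General algorithms attaining this value appear in [4], [5].

For changing environments, the theory has concentrated on worst-case rates. Garivier and Moulines [6] showed that small stationary regret forces large regret under some changes. Later algorithms keep revisiting inferior arms and obtain regret of order $\sqrt{MT}$ under $M$ changes, up to logarithms and the dependence on the number of arms [7]–[9].

Zhuang, Yang and Chen [10] take another route in their study of information freshness in edge networks. Building on Komiyama, Fouché and Honda [11], they monitor the most frequently selected arm with an adaptive window [12] and reset when its rewards shift. They assume that abrupt changes reach a monitored arm, and they state sublinear regret bounds for mixed abrupt and gradual changes. The attraction of this idea is that monitoring an optimal arm costs nothing.

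We use that idea on a question which [10] does not consider: *on which piecewise-stationary instances is logarithmic regret possible, and what is its optimal coefficient?* There are three difficulties. (i) *Shared evidence*: the observations that reveal a change also carry information about the new model. (ii) *Selection bias*: those observations were singled out because they looked unusual. (iii) *Discontinuity*: the optimal exploration plan can jump under an arbitrarily small perturbation of the model.

The closest earlier results give logarithmic regret up to constant factors. Besbes and Zeevi [13] treat a change between two known, well-separated demand curves. Mukherjee and Maillard [14] treat changes that affect all arms, and Seznec et al. [15] treat non-increasing means. Detection delay alone is understood exactly [16], [17]. To our knowledge, the optimal regret coefficient was unknown even for two Bernoulli arms and one change.

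### A. Contributions

(i) **The cost of a change.** We prove a lower bound on the coefficient of $\log T$ contributed by each change (Theorem 2). One family of its constraints has right-hand side $2$, where the stationary theory has $1$.

(ii) **A matching algorithm.** Monitoring with Credited Reset (MCR) attains this coefficient (Theorem 3). We make no continuity assumption on the linear programs, and we allow gradual drift between abrupt changes.

(iii) **A complete classification.** Every remaining piecewise-stationary instance with unique optimal arms forces nearly linear regret (Theorem 1). This last step adapts the argument of [6].

The estimate, plan and test pattern of MCR follows [2], [3], [5]. Calibrating the apparent best arm first is an idea of [18], and the detector is a window-limited likelihood-ratio rule [17]. The new elements are the doubled constraint and the test that makes the detection sample safe to reuse.

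### B. Notation

We write $[K]=\{1,\dots,K\}$ and $L=\log T$. The norm $\|\cdot\|$ is the largest absolute entry, $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}$ is its Bernoulli version. An upper bound $T^{o(1)}$ means $O(T^\epsilon)$ for every $\epsilon>0$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$.

Section II gives the model, and Section III defines the cost of a change. Section IV describes MCR. Sections V and VI contain the assumptions and theorems, and Section VII evaluates examples. Full proofs follow the conclusion.

## II. Problem Formulation

### A. Bandit Model

There are $K$ arms and a finite outcome set $\mathcal X$. A *model* $\theta=(\theta_1,\dots,\theta_K)$ assigns each arm a distribution on $\mathcal X$. Arm $i$ has a known reward function with values in $[0,1]$, whose mean under $\theta_i$ is $\mu_i(\theta)$. Put
$$\Delta_i(\theta)=\max_j\mu_j(\theta)-\mu_i(\theta),\qquad D_i(\theta,\lambda)=\mathrm{KL}(\theta_i\|\lambda_i).$$

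**Assumption 1.** Models belong to a known compact semi-algebraic set $\Theta$, and all their entries are at least some $p>0$.

A set is semi-algebraic if it is a finite Boolean combination of polynomial inequalities. With probabilities bounded away from zero, the assumption covers unstructured, linear, Lipschitz, unimodal and low-rank Bernoulli bandits. It also covers finite contextual bandits and episodic tabular Markov decision processes, where an arm is a deterministic policy.

Let $\Theta_g$ contain the models whose best mean exceeds all others by at least $g$. Put $\Theta_+=\bigcup_{g>0}\Theta_g$, and let $a^*(\theta)$ be the optimal arm of $\theta\in\Theta_+$. If $\theta\in\Theta_g$ and $a^*(\lambda)\ne a^*(\theta)$, some mean differs by at least $g/2$ between the two models. Pinsker's inequality then gives
$$\sum_iD_i(\theta,\lambda)\ge g^2/2. \tag{1}$$

### B. Changes

**Definition 1 (Types of change).** Let $\phi,\theta\in\Theta_+$ and $a=a^*(\phi)$. The change $\phi\to\theta$ is

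- *visible* if $\theta_a\ne\phi_a$;
- *idle* if $\theta_a=\phi_a$ and $a^*(\theta)=a$, which includes $\theta=\phi$;
- *hidden* if $\theta_a=\phi_a$ and $a^*(\theta)\ne a$.

A *profile* is a list $\boldsymbol\theta=(\theta^0,\dots,\theta^M)$ of models in $\Theta_+$. It is *admissible* if none of its changes is hidden. A *timing* is a list $1=\tau_0<\dots<\tau_M<\tau_{M+1}=T+1$. The model in force on the segment $[\tau_m,\tau_{m+1})$ is $\theta^m$. For $0<c<1/(M+1)$, let $\mathcal S_T(c)$ be the set of timings whose segments all have length at least $cT$.

### C. Objectives and Policies

The models $\theta(1),\dots,\theta(T)$ are fixed in advance. In slot $t$, a policy selects $I(t)$ and observes an outcome $X_t$ drawn independently from $\theta(t)_{I(t)}$. It knows $\Theta$ and $T$, and it may randomize. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{I(t)}(\theta(t)).$$

**Definition 2 (Uniformly good policies).** A policy is *uniformly good* if, for every admissible profile and every $c$,
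$$\max_{\tau\in\mathcal S_T(c)}\mathbb E[\mathrm{Reg}(T)]\le T^{o(1)}.$$

For $M=0$ this is the usual requirement of [1].

## III. From Change Detection to an Allocation Problem

### A. Challenges

Consider a visible change $\phi\to\theta$, with $a=a^*(\phi)$ and $b=a^*(\theta)$. A good policy almost never leaves $a$ while $\phi$ is in force. It therefore needs about $L$ units of log-likelihood from arm $a$ before it reacts.

Before settling on $b$, it must also reject every model that agrees with $\theta$ on $b$ but prefers another arm. A mistake costs order $T$, so this normally takes $L$ units of evidence.

Some of these models say that arm $a$ never changed and is still optimal. Under such a model, a misleading run of outcomes can begin in any of about $T$ slots. Rejecting it therefore takes $2L$ units.

### B. The Cost of a Change

Define
$$\Lambda(\theta)=\{\lambda\in\Theta_+:\lambda_b=\theta_b,\ a^*(\lambda)\ne b\}.$$
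The Graves–Lai constant is
$$C_0(\theta)=\inf\Big\{\sum_i\eta_i\Delta_i(\theta):\ \eta\ge0,\ \sum_i\eta_iD_i(\theta,\lambda)\ge1\ \ \forall\lambda\in\Lambda(\theta)\Big\}.$$
Let $\Lambda_1$ and $\Lambda_2$ contain the $\lambda\in\Lambda(\theta)$ for which $\phi\to\lambda$ is visible and idle, respectively.

**Definition 3 (Cost of a change).** For a visible change, $C(\phi,\theta)$ is the infimum of $\sum_i\eta_i\Delta_i(\theta)$ over $\eta\ge0$ satisfying
$$\eta_aD_a(\theta,\phi)\ge1, \tag{2}$$
$$\sum_i\eta_iD_i(\theta,\lambda)\ge1\quad\text{for all }\lambda\in\Lambda_1, \tag{3}$$
$$\sum_i\eta_iD_i(\theta,\lambda)\ge2\quad\text{for all }\lambda\in\Lambda_2. \tag{4}$$
For an idle change, $C(\phi,\theta)=0$.

These values are finite by (1). For an admissible profile, put
$$\mathcal C(\boldsymbol\theta)=C_0(\theta^0)+\sum_{m=1}^MC(\theta^{m-1},\theta^m).$$

## IV. The Monitoring with Credited Reset Algorithm

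### A. Design Principles

(i) **Monitoring.** After accepting an arm, MCR selects only that arm until an alarm.

(ii) **Credited reset.** The last outcomes before the alarm count toward the evidence for the next arm.

(iii) **Two thresholds.** Models that explain the alarm as a true change are tested at level about $L$, for every possible change time. Models that explain it as a false alarm are tested at level about $2L$.

### B. Implementation of the Design Principles

We take $T$ large and set
$$h=L+\sqrt L,\quad \gamma=\frac1{\log L},\quad \rho=L^{-2},\quad \ell=\lceil\sqrt L\rceil,\quad W=\lceil L^{5/4}\rceil,\quad N_0=\lceil L^6\rceil.$$
For every $K$-tuple of empirical distributions of $\ell$ outcomes, fix a nearest point of $\Theta$. Let $\mathcal G$ be the set of these points. Its size is polynomial in $L$, and every model is within $2/\ell$ of it.

*a) Monitoring arm $a$:* Select $a$ in every slot. From the $(N_0+W)$-th monitoring slot onward, let the *baseline* $\nu$ at slot $t$ be the empirical distribution of the outcomes in $(t-W-N_0,\,t-W]$. Raise an alarm if
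$$\max_{1\le v\le W}\ \max_{\xi\in\mathcal G}\ \sum_{u=t-v+1}^t\log\frac{\xi_a(X_u)}{\nu(X_u)}\ge h. \tag{5}$$
The *record* of the alarm consists of $a$, $\nu$ and the last $W$ outcomes. Conventions for zero entries of $\nu$ do not affect the analysis.

*b) A trial:* A trial runs with or without a record and has four steps.

**Step 1 (Estimate).** Select each arm for $\ell$ consecutive slots. Let $\hat\theta\in\mathcal G$ be the resulting point, and let $b$ be an optimal arm of $\hat\theta$.

**Step 2 (Calibrate).** Select $b$ for $N_0$ slots. Call the empirical distribution $\nu'$; it is also a baseline. Put
$$\hat\Lambda=\{\lambda\in\Theta_\gamma:\ a^*(\lambda)\ne b,\ \|\lambda_b-\nu'\|\le\rho\}.$$
Without a record, set $\hat\Lambda_1=\hat\Lambda$, $\hat\Lambda_2=\emptyset$ and $w=0$. With a record, set
$$\hat\Lambda_1=\{\lambda\in\hat\Lambda:\|\lambda_a-\nu\|\ge\gamma\},\qquad
\hat\Lambda_2=\{\lambda\in\hat\Lambda:\|\lambda_a-\nu\|\le\rho,\ a^*(\lambda)=a\},$$
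and $w=\min\{W,\lfloor L/\mathrm{KL}(\hat\theta_a\|\nu)\rfloor\}$. Let $Y_1,\dots,Y_w$ be the last $w$ outcomes of the record, in time order.

**Step 3 (Explore).** Choose integers $0\le n_i\le L/\gamma$ minimizing $\sum_in_i\Delta_i(\hat\theta)$ subject to
$$wD_a(\hat\theta,\lambda)+\sum_in_iD_i(\hat\theta,\lambda)\ge(k-\gamma^2)L\quad\text{for all }\lambda\in\hat\Lambda_k,\ k=1,2. \tag{6}$$
Take $n=0$ if this is infeasible. Select each arm $i$ for $n_i+\lceil\gamma L\rceil$ consecutive slots. Let $F$ be the set of slots in this step.

**Step 4 (Test).** For $0\le j\le w$, define
$$S_j(\lambda)=\sum_{u\le j}\log\frac{\hat\theta_a(Y_u)}{\nu(Y_u)}+\sum_{j<u\le w}\log\frac{\hat\theta_a(Y_u)}{\lambda_a(Y_u)}+\sum_{t\in F}\log\frac{\hat\theta_{I(t)}(X_t)}{\lambda_{I(t)}(X_t)}.$$
Accept $b$ if both conditions below hold, and reject otherwise:

- $S_j(\lambda)\ge h$ for all $\lambda\in\hat\Lambda_1$ and all $j$;
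- $S_0(\lambda)\ge2h$ for all $\lambda\in\hat\Lambda_2$.

### C. Complete Algorithm Description

**Algorithm 1 (MCR).** Begin without a record and repeat until slot $T$:

1. Run a trial with the current record, if there is one. Then erase the record.
2. If the trial rejects, return to line 1.
3. Monitor the accepted arm until an alarm, store its record, and return to line 1.

For large $T$, a trial lasts at most $2L^6$ slots, and Step 3 selects each arm at most $W$ times.

## V. Preliminaries: Definitions and Assumptions

The upper bound allows abrupt and gradual changes together, as in [10].

**Assumption 2.** Fix $g>0$ and a finite set $\mathcal F\subset\Theta_g$. The environment satisfies the following conditions.

(i) Every $\theta(t)$ belongs to $\Theta_g$.

(ii) There are slots $1=\tau_0<\dots<\tau_M\le T$, at least $L^8$ apart. We call $\tau_1,\dots,\tau_M$ the *change points*. The models $\theta^m=\theta(\tau_m)$ and $\phi^m=\theta(\tau_m-1)$ belong to $\mathcal F$, and no change $\phi^m\to\theta^m$ is hidden.

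(iii) At every other slot $t>1$, $\|\theta(t)-\theta(t-1)\|\le L^{-10}$.

The number $M$ may grow with $T$. For large $T$, the optimal arm is constant within each segment. Any fixed admissible profile with a timing in $\mathcal S_T(c)$ satisfies the assumption once $T$ is large.

For the analysis, draw independent potential outcomes $X_t(i)\sim\theta(t)_i$, so that $X_t=X_t(I(t))$. Extend the environment past $T$ by repeating $\theta(T)$.

**Definition 4 (Accuracy and typicality).** A baseline is *accurate* if it is within $\rho/2$ of the average of the distributions from which it was sampled. A range of slots is *typical* if the following holds for every arm $i$, outcome $x$ and subinterval $A$ with $|A|\le W$: the number of $t\in A$ with $X_t(i)=x$ is within $\sqrt{|A|}\,L^{1/8}$ of its mean.

By Hoeffding's inequality, each condition in the definition of typicality fails with probability at most $2e^{-2L^{1/4}}$. A range of length polynomial in $L$ is therefore atypical with negligible probability. The same holds conditionally on the past for a range that begins right after a stopping time.

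## VI. Asymptotic Optimality

Assumption 1 is in force throughout.

**Theorem 1 (Hidden changes).** *Suppose a profile contains a hidden change. For every uniformly good policy, every $c$ and every $\epsilon>0$, we have $\max_{\tau\in\mathcal S_T(c)}\mathbb E[\mathrm{Reg}(T)]\ge T^{1-\epsilon}$ for all large $T$.*

**Theorem 2 (Lower bound).** *Fix a uniformly good policy and an admissible profile $\boldsymbol\theta$. Draw the timing uniformly from $\mathcal S_T(c)$. For every $\epsilon>0$,*
$$\Pr\big(\mathrm{Reg}(T)\ge(\mathcal C(\boldsymbol\theta)-\epsilon)\log T\big)\to1.$$

*Proof roadmap* (details in Appendix A).

(i) Compactness reduces each program to finitely many constraints.

(ii) Comparison with an environment without the change proves (2) and Theorem 1. Comparison with a different change at the same time proves (3).

(iii) For (4), one environment with an idle change serves as the alternative to almost $T$ different change times. This supplies the second factor of $T$.

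**Theorem 3 (Upper bound).** *Under Assumption 2, MCR satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\Big(C_0(\theta^0)+\sum_{m=1}^MC(\phi^m,\theta^m)+(M+1)\epsilon_T\Big)\log T,$$
*where $\epsilon_T\to0$ depends only on the bandit model, $g$ and $\mathcal F$. The algorithm does not use $g$, $\mathcal F$ or $M$.*

*Proof roadmap* (details in Appendices B–E).

(i) Each set $\hat\Lambda_k$ lies close to $\Lambda_k$ (Lemma 1).

(ii) On a typical range, the delay and the next trial together cost at most $(C+o(1))L$ (Lemma 2).

(iii) Events that could cause lasting regret have probability $o((M+1)/T)$ (Lemma 3).

**Remark 1.** Theorems 2 and 3 show that MCR is uniformly good and that, for every admissible profile,
$$\lim_{T\to\infty}\ \max_{\tau\in\mathcal S_T(c)}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=\mathcal C(\boldsymbol\theta).$$
No uniformly good policy has a smaller lower limit on any admissible profile. The timing is random in Theorem 2 because a policy could guess a particular change time.

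**Corollary 1 (Unrelated Bernoulli arms).** *Identify each arm with its mean, and let $\Theta=[p,1-p]^K$. Consider a visible change with $\theta_b<1-p$. If $a=b$, its cost is the Lai–Robbins constant of $\theta$. If $a\ne b$, then*
$$C(\phi,\theta)=\sum_{i\ne a,b}\frac{\theta_b-\theta_i}{\mathrm{kl}(\theta_i,\theta_b)}+(\theta_b-\theta_a)\max\left\{\frac1{\mathrm{kl}(\theta_a,\theta_b)},\ \frac{1+\mathbb 1\{\theta_b<\phi_a\}}{\mathrm{kl}(\theta_a,\phi_a)}\right\}.$$

*Proof.* Raising one coordinate $i\ne b$ of $\theta$ to a value just above $\theta_b$, different from $\phi_a$, gives a member of $\Lambda_1$. Thus (3) implies $\eta_i\,\mathrm{kl}(\theta_i,\theta_b)\ge1$ for all $i\ne b$. These inequalities also imply (3), since every member of $\Lambda(\theta)$ has a coordinate above $\theta_b$.

The set $\Lambda_2$ is nonempty exactly when $a\ne b$ and $\phi_a>\theta_b$. Its strongest constraint comes from replacing only $\theta_a$ by $\phi_a$, and reads $\eta_a\,\mathrm{kl}(\theta_a,\phi_a)\ge2$. Combining this with (2) gives the formula. ∎

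## VII. Numerical Results

The table evaluates Corollary 1 for two arms with $\phi=(0.7,0.6)$. Entries count selections of arm 1 after the change, in units of $\log T$. They are computed from the formula, not simulated.

| New means $\theta$ | Detection alone | Learning alone | Both, paid separately | Optimal | Binding constraint |
|---|---|---|---|---|---|
| $(0.6,0.9)$ | 44.3 | 3.2 | 47.5 | 44.3 | (2) |
| $(0.2,0.4)$ | 1.9 | 10.9 | 12.8 | 10.9 | (3) |
| $(0.2,0.6)$ | 1.9 | 3.0 | 4.9 | 3.7 | (4) |

Each type of constraint can determine the answer. In the last row, the optimum lies strictly between the maximum and the sum of the two classical costs.

## VIII. Conclusion

Monitoring the exploited arm is enough to obtain the optimal logarithmic regret on every admissible profile, provided that resets retain the detection sample. For unrelated arms, a fall in the best available mean doubles the evidence needed against a false alarm.

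The results are asymptotic. They assume a known horizon and unique optimal arms, and we do not claim that MCR is computationally efficient. The lower bound concerns a fixed number of abrupt changes. Two problems remain open here: (i) the exact coefficient under polynomially many changes, and (ii) a matching lower bound in the presence of drift.

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[2] R. Agrawal, D. Teneketzis and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space," *IEEE Trans. Autom. Control*, 1989.

[3] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[4] R. Combes, S. Magureanu and A. Proutiere, "Minimal exploration in structured stochastic bandits," *NeurIPS*, 2017.

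[5] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," *ICLR*, 2023.

[6] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011.

[7] P. Auer, P. Gajane and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[8] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[9] L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *JMLR*, 2022.

[10] Y. Zhuang, K. Yang and X. Chen, "Adaptive requesting in decentralized edge networks via non-stationary bandits," arXiv:2601.08760, 2026.

[11] J. Komiyama, E. Fouché and J. Honda, "Finite-time analysis of globally nonstationary multi-armed bandits," *JMLR*, 2024.

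[12] A. Bifet and R. Gavaldà, "Learning from time-changing data with adaptive windowing," *SDM*, 2007.

[13] O. Besbes and A. Zeevi, "On the minimax complexity of pricing in a changing environment," *Oper. Res.*, 2011.

[14] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d. bandits," arXiv:1905.13159, 2019.

[15] J. Seznec, P. Ménard, A. Lazaric and M. Valko, "A single algorithm for both restless and rested rotting bandits," *AISTATS*, 2020.

[16] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

[17] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, 1998.

[18] T. Jin, P. Xu, X. Xiao and Q. Gu, "Double explore-then-commit: Asymptotic optimality and beyond," *COLT*, 2021.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

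## Appendix A: Proofs of Theorems 1 and 2

### A. Averaging over one change time

Put $n=\lceil cT\rceil$. Fix $m\ge1$ such that $(\theta^0,\dots,\theta^{m-1})$ is admissible, and fix the earlier change times. All estimates below are uniform in those times. Write $\phi=\theta^{m-1}$, $\theta=\theta^m$, $a=a^*(\phi)$ and $b=a^*(\theta)$.

The possible values $s$ of $\tau_m$ lie in $J=[\tau_{m-1}+n,\,T+1-n]$. Let $P_s$ be the law of the interaction when $\theta$ is in force from slot $s$ onward. Let $P_\infty$ be its law when $\phi$ persists.

Consider events $E_s$ determined by the slots before $s+n$. Call them *rare* if $\sum_{s\in J}P_s(E_s)=o(T)$. Since $|\mathcal S_T(c)|=\Omega(T^M)$, rarity implies that $E_{\tau_m}$ has probability $o(1)$ under the random timing.

Under $P_\infty$, uniform goodness bounds the expected number of selections other than $a$ from $\tau_{m-1}$ onward by $T^{o(1)}$. Hence, for every $v$,
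$$\sum_{s\in J}P_\infty\big(I(t)\ne a\text{ for some }t\ge\tau_{m-1}\text{ with }|t-s|\le v\big)\le(2v+1)T^{o(1)}. \tag{7}$$

We also use a change of measure. If $Z$ is the log-likelihood ratio of $P$ to $P'$ up to a stopping time that determines $E$, then
$$P(E)\le P(E,\,Z>y)+e^yP'(E). \tag{8}$$

### B. Hidden changes

Let change $m$ be the first hidden one. We may assume $\epsilon<1$. Put $v=\lceil T^{1-\epsilon/2}\rceil$, and let $E_s$ be the event that an arm other than $a$ is selected in $[s,s+v]$.

The laws $P_s$ and $P_\infty$ agree until such a selection. By (7), these events are rare. With probability tending to one, the regret is therefore at least $v\Delta_a(\theta)$, and $\Delta_a(\theta)>0$. This proves Theorem 1. ∎

### C. Reduction to finitely many constraints

Now let change $m$ be visible, with $C=C(\phi,\theta)>\epsilon>0$. Let $N_i$ count the selections of arm $i$ in $[s,s+n)$. We show that the events
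$$\sum_iN_i\Delta_i(\theta)\le(C-\epsilon)L \tag{9}$$
are rare.

The coordinate $\eta_b$ appears in neither the objective nor (3) and (4). If $a=b$, constraint (2) can be met at no cost, so we drop it.

The set of nonnegative $(\eta_i)_{i\ne b}$ with objective at most $C-\epsilon$ is compact, and each of its points strictly violates some constraint. A finite subcover gives finitely many constraints and a $\delta\in(0,1)$ such that each point violates one of them by at least $\delta$.

Thus (9) implies $N_i\le BL$ for all $i\ne b$, for a constant $B$, together with one of finitely many violations. We treat the three types in turn.

### D. Violation of (2)

Here $N_a\le v:=\lfloor(1-\delta)L/D_a(\theta,\phi)\rfloor$. This implies the event $E_s$ that an arm other than $a$ is selected in $[s,s+v]$.

Up to that selection, the log-likelihood ratio of $P_s$ to $P_\infty$ is a partial sum of at most $v$ bounded i.i.d. terms of mean $D_a(\theta,\phi)$. By Kolmogorov's maximal inequality, it exceeds $(1-\delta/2)L$ with probability $O(1/L)$. By (7) and (8),
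$$\sum_sP_s(E_s)\le O(T/L)+T^{1-\delta/2+o(1)}=o(T).$$

### E. Violation of (3)

Fix $\lambda\in\Lambda_1$. Let $E_s$ be the event that $N_i\le BL$ for all $i\ne b$ and $\sum_iN_iD_i(\theta,\lambda)\le(1-\delta)L$. Let $P'$ be the law when $\lambda$ is in force from $s$ onward. Its profile is admissible.

On $E_s$, arm $b$ is selected $\Omega(T)$ times, and it is suboptimal under $\lambda$. Markov's inequality gives $P'(E_s)\le T^{-1+o(1)}$.

Arm $b$ contributes nothing to the log-likelihood ratio $Z$ of $P_s$ to $P'$. Apply the maximal inequality to the first $BL$ post-change outcomes of each other arm. It shows that on $E_s$, outside an event of probability $O(1/L)$,
$$Z\le\sum_iN_iD_i(\theta,\lambda)+\delta L/2. \tag{10}$$
By (8), $P_s(E_s)\le O(1/L)+T^{-\delta/2+o(1)}=o(1)$.

### F. Violation of (4)

Fix $\lambda\in\Lambda_2$; then $a\ne b$. Partition $J$ into at most $T/G+1$ intervals, called cells, each of length at most $G=\lceil T^{1-\delta/4}\rceil$. Let $s^-$ be the first slot of the cell containing $s$.

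The laws $P_s$ and $P_\infty$ agree before $s$. By (7), selecting an arm other than $a$ in $[s^-,s)$ is rare. It therefore suffices to consider the event $E_s$ on which

- only $a$ is selected in $[s^-,s)$;
- $N_i\le BL$ for all $i\ne b$;
- $\sum_iN_iD_i(\theta,\lambda)\le(2-\delta)L$.

For one cell, let $P'$ be the law when $\lambda$ is in force from $s^-$ onward. This change is idle, so the profile is admissible. The same law serves every $s$ in the cell.

On $E_s$, the first selection other than $a$ from $s^-$ onward lies in $[s,s+BL]$. A trajectory therefore belongs to at most $BL+1$ of the cell's events. Each of them forces regret $\Omega(T)$ under $P'$. Consequently,
$$\sum_{s\in\text{cell}}P'(E_s)\le(BL+1)\,T^{-1+o(1)}.$$

On $E_s$, the slots in $[s^-,s)$ contribute nothing to the likelihood ratio, because $\lambda_a=\phi_a$. So (10) applies again, and (8) gives
$$\sum_sP_s(E_s)\le O(T/L)+T^{2-\delta/2}\,(T/G+1)\,T^{-1+o(1)}=o(T).$$

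### G. Summation

The events (9) are rare for every visible change. For the initial segment, apply Subsection E with $s=1$ and $\lambda\in\Lambda(\theta^0)$, after the same compactness step. This gives regret at least $(C_0(\theta^0)-\epsilon)L$ with probability tending to one.

The slot ranges involved are disjoint. Summing over the segments and rescaling $\epsilon$ proves Theorem 2. ∎

## Appendix B: Proof of Lemma 1

From now on Assumption 2 holds and $T$ is large. Constants may depend on the bandit model, $g$ and $\mathcal F$.

We use the Łojasiewicz inequality [19, Corollary 2.6.7]. It states that if $f_1,f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^q\le c|f_1|$ for some positive integer $q$ and constant $c$.

**Lemma 1 (Approximate alternatives).** *There is $\kappa>0$ with the following property. Let $\phi\to\theta$ be a visible change between models of $\mathcal F$. Suppose that a trial has $a=a^*(\phi)$, $b=a^*(\theta)$, $\|\nu-\phi_a\|\le\rho$ and $\|\nu'-\theta_b\|\le\rho$. Then every point of $\hat\Lambda_k$ is within $O(L^{-\kappa})$ of a point of $\Lambda_k$, for $k=1,2$. For a trial without a record, the conditions on $b$ and $\nu'$ give the same conclusion for $\hat\Lambda$ and $\Lambda(\theta)$.*

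*Proof.* Let $V_1=\{\lambda\in\Theta:\lambda_b=\theta_b\}$, which contains $\theta$. Apply the inequality to $f_1(\lambda)=\|\lambda_b-\theta_b\|$ and $f_2(\lambda)=\mathrm{dist}(\lambda,V_1)$. Every $\lambda\in\hat\Lambda$ has $f_1(\lambda)\le2\rho$. It is therefore within $O(L^{-\kappa})=o(\gamma)$ of some $\lambda'\in V_1$.

Since $\lambda\in\Theta_\gamma$, the model $\lambda'$ has the same unique optimal arm, so $\lambda'\in\Lambda(\theta)$. If $\lambda\in\hat\Lambda_1$, then $\|\lambda'_a-\phi_a\|\ge\gamma-o(\gamma)>0$, and $\lambda'\in\Lambda_1$.

For $\hat\Lambda_2$, use $V_2=\{\lambda\in V_1:\lambda_a=\phi_a\}$ and add $\|\lambda_a-\phi_a\|$ to $f_1$. If $V_2$ is empty, compactness makes $\hat\Lambda_2$ empty for large $T$. Otherwise the same argument gives $\lambda'\in V_2$ with unique optimal arm $a$, so $\lambda'\in\Lambda_2$. Since $\mathcal F$ is finite, one $\kappa$ serves all pairs. ∎

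## Appendix C: Proof of Lemma 2

**Lemma 2 (Typical trials).**

*(i) Suppose that a trial without a record lies within one segment and that its slots are typical. Then it accepts the optimal arm. If it starts in slot 1 and its baseline is accurate, its regret is at most $(C_0(\theta^0)+o(1))L$.*

*(ii) Let a visible change $\phi\to\theta$ occur at $\tau$. Suppose that MCR monitored $a=a^*(\phi)$ without an alarm during the preceding $N_0+W$ slots, that all baselines are accurate, and that $[\tau-W,\tau+3L^6]$ is typical. Then an alarm occurs within $W$ slots and the next trial accepts $a^*(\theta)$. The regret from $\tau$ to the end of that trial is at most $(C(\phi,\theta)+o(1))L$.*

*Proof.* In (i), let $\theta$ be the model in the trial's first slot.

All log-likelihoods involved are bounded and Lipschitz in the models. A sum of them over at most $W$ consecutive typical slots of one arm is therefore within $O(L^{3/4})$ of its mean, simultaneously for all models. The drift over the range is $o(\rho)$, so it changes such a mean by $o(1)$.

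*The alarm in (ii).* Put $D=D_a(\theta,\phi)>0$, and consider the $d$-th slot of the new segment, where $d\le W$. The baseline uses only pre-change slots, so $\|\nu-\phi_a\|\le\rho$. A window with $v_0$ pre-change slots and $v_1\le d$ post-change slots gives the sum
$$v_1D-v_1D_a(\theta,\xi)-v_0D_a(\phi,\xi)+O(L^{3/4})$$
in (5). This is at most $dD+O(L^{3/4})$. It is at least $dD-O(L^{3/4})$ when $v_0=0$, $v_1=d$ and $\xi$ is a point of $\mathcal G$ nearest to $\theta$. The alarm thus occurs at
$$d=L/D+O(L^{3/4}). \tag{11}$$

*The estimate.* Typicality gives $\|\hat\theta-\theta\|=O(L^{-1/8})$. Hence $b=a^*(\theta)$ and $\hat\theta\in\Theta_{g/2}$. In (ii) we also have $w=L/D+O(L^{7/8})$. By (11), all but $O(L^{7/8})$ of $Y_1,\dots,Y_w$ follow the change.

*Acceptance.* By (1), $\sum_iD_i(\hat\theta,\lambda)\ge g^2/8$ on $\hat\Lambda$. Taking every $n_i=\lfloor L/\gamma\rfloor$ shows that (6) is feasible. Uniformly in $j$ and $\lambda$,
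$$S_j(\lambda)=jD+(w-j)D_a(\hat\theta,\lambda)+\sum_i(n_i+\gamma L)D_i(\hat\theta,\lambda)+O(L^{7/8}\log L),$$
where the first two terms are absent in (i). For $\lambda\in\hat\Lambda_k$, constraint (6) gives
$$S_0(\lambda)\ge(k-\gamma^2)L+g^2\gamma L/8-O(L^{7/8}\log L)\ge kh.$$

In (ii), the main term of $S_j(\lambda)$ is affine in $j$. At $j=w$ it is at least $L+g^2\gamma L/8-O(L^{7/8})$. At both endpoints it therefore exceeds $L$ by $\Omega(\gamma L)$. It follows that $S_j(\lambda)\ge h$ for every $j$ and every $\lambda\in\hat\Lambda_1$, so the trial accepts.

*Regret.* For (ii), fix $\epsilon>0$ and a feasible $\eta$ in Definition 3 with objective at most $C(\phi,\theta)+\epsilon$. Put
$$n'_i=\lceil\eta_iL\rceil\quad(i\ne a),\qquad n'_a=\lceil(\eta_a-1/D)L\rceil.$$
These integers are nonnegative by (2), and they are at most $L/\gamma$. By Lemma 1, the left side of (6) at $n'$ is at least
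$$kL-O(L^{1-\kappa}+L^{7/8})\ge(k-\gamma^2)L.$$
So $n'$ is feasible. The chosen plan minimizes the estimated cost, and replacing $\hat\theta$ by $\theta$ changes the cost of any plan by $O(L^{7/8}\log L)$. Thus
$$\sum_in_i\Delta_i(\theta)\le\big(C(\phi,\theta)+\epsilon-\Delta_a(\theta)/D+o(1)\big)L.$$

The delay costs $(\Delta_a(\theta)/D+o(1))L$ by (11). Step 2 has no regret. Step 1 and the extra selections in Step 3 cost $o(L)$. Since $\epsilon$ is arbitrary, (ii) follows.

For (i), use $n'_i=\lceil\eta_iL\rceil$ for all $i$, with $\eta$ nearly optimal for $C_0(\theta^0)$. ∎

## Appendix D: Proof of Lemma 3

A *search* is the sequence of trials from slot 1, or from an alarm, up to an acceptance. The first alarm at or after a visible change point is *true*. All other alarms are *false*. Put $H=7L^7$. The following events are *faults*:

- **(F1)** A baseline is inaccurate.
- **(F2)** A false alarm occurs in the $H$ slots before a change point.
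- **(F3)** No alarm occurs in the first $W$ slots of a segment that begins with a visible change.
- **(F4)** A search rejects $\lfloor3L\rfloor$ trials.
- **(F5)** A trial accepts a suboptimal arm.

**Lemma 3 (Faults are rare).** *The quantity $T\Pr(\text{a fault occurs})/(M+1)$ is negligible. So is the expected number of false alarms up to the first fault.*

*Proof.* Before the first fault, a search and the next $N_0+W$ slots together last at most $H$ slots. Since $W+H<L^8$, induction over the change points gives two properties up to that time:

- **(P1)** Each search lies within one segment. Each change point is preceded by at least $N_0+W$ consecutive monitoring slots without an alarm.
- **(P2)** The monitored arm is optimal, except between a visible change and its alarm.

Property (P2) uses the absence of hidden changes. We now bound the probability that each type of fault occurs first.

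*A martingale bound.* For $\xi\in\mathcal G$, put
$$z_t(\xi)=\log\frac{\xi_{I(t)}(X_t)}{\theta(t)_{I(t)}(X_t)}.$$
Call a set $A$ of slots *predictable* if membership of $t$ is decided before $X_t$ is observed. The corresponding likelihood ratio is a martingale of mean one, so
$$\Pr\Big(\sum_{t\in A}z_t(\xi)\ge y\Big)\le e^{-y}. \tag{12}$$
Each statistic of MCR has $O(W)$ terms. Replacing its denominators by distributions within $O(\rho)$ of them changes it by $O(W\rho)\le1$. Put $q=(W+1)|\mathcal G|e^{1-h}$. Since $e^{-h}=e^{-\sqrt L}/T$, the quantity $Tq$ is negligible.

*Fault (F1).* Hoeffding's inequality, with a union bound over arms and intervals of length $N_0$, gives probability at most $2KT|\mathcal X|e^{-L^2/2}$.

*False alarms and fault (F2).* At a false alarm, no visible change has occurred since monitoring began. The monitored arm's distribution is then within $\rho$ of $\nu$ throughout the last $W$ slots. By (12), the probability of a false alarm in a given slot, with no earlier fault, is at most $q$. The expected number of such alarms is at most $Tq$, and (F2) has probability at most $MHq$.

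*Fault (F3).* Consider the window formed by the first $W$ slots after the change, and the point of $\mathcal G$ nearest to the new model. With $\nu$ replaced by $\phi_a$, the sum in (5) has independent bounded terms and mean $\Omega(W)$. Since $h=o(W)$, Hoeffding's inequality gives total probability at most $Me^{-\Omega(L^{5/4})}$.

*Fault (F4).* All trials of a search after the first have no record. By Lemma 2(i), each rejects with conditional probability at most $1/e$. There are at most $T$ searches, so the total probability is $O(T^{-2})$.

*Fault (F5).* Suppose that a trial accepts a suboptimal arm. There are three cases.

(a) *The trial has no record.* Let $\theta$ be the model in its first slot. Accuracy of $\nu'$ gives $\theta\in\hat\Lambda_1$, so $\sum_{t\in F}z_t(\hat\theta)\ge h-1$. By (12), this has conditional probability at most $q$. The expected number of trials begun before a fault is at most $3L(M+1+Tq)$. This case therefore has probability at most $3L(M+1+Tq)q$.

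(b) *The trial follows a true alarm at slot $\sigma$, caused by $\phi\to\theta$.* We have $\|\theta_a-\nu\|\ge\|\theta_a-\phi_a\|-\rho\ge\gamma$, so $\theta\in\hat\Lambda_1$. Take $j$ to be the number of pre-change outcomes among $Y_1,\dots,Y_w$. Then $S_j(\theta)\ge h$ implies
$$\sum_{t\in(\sigma-w,\sigma]\cup F}z_t(\hat\theta)\ge h-1. \tag{13}$$
For fixed $\sigma$ and $w$, this set of slots is predictable, taking $F$ empty if no trial starts at $\sigma+1$. There are at most $MW$ possible values of $\sigma$. A union bound over $\sigma$, $w$ and $\hat\theta\in\mathcal G$ gives probability at most $MWq$.

(c) *The trial follows a false alarm at slot $\sigma$.* Let $\theta=\theta(\sigma)$. By (P2) and accuracy, $a^*(\theta)=a$ and $\|\theta_a-\nu\|\le\rho$. Hence $\theta\in\hat\Lambda_2$, and (13) holds with $2h-1$ on the right. Now $\sigma$ can be any slot, and the union bound gives probability at most $Tqe^{-h}\le q$.

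Adding these bounds proves the lemma. ∎

## Appendix E: Proof of Theorem 3

Runs containing a fault contribute at most $T\Pr(\text{a fault occurs})=o(M+1)$ to the expected regret, by Lemma 3.

On a run without faults, (P2) confines regret to three kinds of period:

1. the first search;
2. the delay and search after each visible change;
3. the search after each false alarm.

Each period lasts at most $W+H$ slots, which is polynomial in $L$. By Lemma 3, periods of the third kind contribute $o(1)$ in expectation.

For the other periods, (P1) allows us to apply Lemma 2. When the relevant range is typical, the first search costs at most $(C_0(\theta^0)+o(1))L$, and a visible change $m$ costs at most $(C(\phi^m,\theta^m)+o(1))L$. Each of these at most $M+1$ ranges is atypical with negligible probability, so atypical ranges contribute $o(M+1)$ in total.

All error terms are uniform because $\mathcal F$ is finite. Summing the contributions proves the theorem. ∎
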